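# RELAXATION AND THE NUCLEOLUS OF 0-1 PROGRAMMING GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A packing program with a 0-1 matrix and a right hand side of ones defines a game in which each player owns one constraint. If the program has no integrality gap, this game has the same core as its linear programming relaxation. We ask what relaxing does to the nucleolus. For any rational polytope and any two rational interior points, we construct an unweighted three-sided assignment game with no integrality gap whose core is an affine copy of the polytope, whose nucleolus is the first point, and whose relaxation has the second point as its nucleolus. In these games the integer nucleolus is computable in polynomial time. The relaxed nucleolus is NP-hard to approximate within any additive constant below the trivial 1/2, even when the core is a known line segment. For general weights, we show that the relaxed nucleolus is computable in polynomial time if every row, or every column, has at most two ones. With three ones per row and column the problem is FP$^{\rm NP}$-complete.

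## 1. Introduction

Shapley and Shubik [1972] found that the core of the assignment game is the set of optimal solutions of a dual linear program. Gamble and Pazgal [1995] placed this fact in a general model where players own the constraints of a program. They showed that it holds for every 0-1 matrix with a right hand side of ones. They also observed that when an integer program has no integrality gap, core allocations of the integer game can be obtained from its relaxation. In the 0-1 case the two games then have the same core (see also Deng, Ibaraki and Nagamochi [1999]). Gamble and Pazgal further note that the least core does not narrow this set, which is so whenever some proper coalition is tight throughout the core.

It is natural to ask whether the relaxation can still stand in for the integer game when a single allocation must be chosen. The standard choice is the nucleolus of Schmeidler [1969]. Maschler, Peleg and Shapley [1979] showed that two games with the same core may have different nucleoli. Here, however, both games come from one matrix, and among two-sided assignment games the core does determine the nucleolus (Núñez [2004]). One might expect the two nucleoli to be close, and the relaxed one to be the easier to find.

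We show that both expectations fail for three-sided assignment games, even when every triple is worth one and no player is in more than three triples. The common core can be an affine copy of any rational polytope, and the two nucleoli can be placed independently at any rational interior points. The position of the relaxed nucleolus can also be made to depend on the satisfiability of a formula. As a result, a player who receives about 1/2 in the integer nucleolus may receive almost 0 or almost 1 after relaxation, and it is NP-hard to tell which.

The nucleolus is already known to be NP-hard for spanning tree games (Faigle, Kern and Kuipers [1998]), capacitated flow games (Deng, Fang and Sun [2009]) and bipartite b-matching games (Könemann, Toth and Zhou [2021]). Greco et al. [2015] proved that recognizing it is $\Delta_2^p$-complete for graph games. In all four classes it is already hard to test membership in the core; see respectively Faigle et al. [1997], Fang et al. [2002], Biró et al. [2018] and Deng and Papadimitriou [1994]. In our relaxed games every coalition value is computable in polynomial time, and the core of every subgame is given by a short explicit list of inequalities. We know of no earlier hardness result for a class with these properties.

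On the positive side, Solymosi and Raghavan [1994] computed the nucleolus of assignment games. Chen, Lu and Zhang [2012] treated fractional matching games, whose matrices have two ones per column, as well as vertex cover games on bipartite graphs. We add all packing matrices with at most two ones per row. These are the fractional stable set games on arbitrary graphs. This completes the classification by row and column sums.

Section 2 defines the two games. Section 3 constructs three-sided games with a prescribed core, and Section 4 locates their nucleoli. Section 5 derives the hardness results. Section 6 contains the algorithms and the classification.

## 2. The Integer Game and Its Relaxation

For $y\in\mathbb R^N$ and $S\subseteq N$, write $y(S)=\sum_{i\in S}y_i$, and let $1_S$ be the incidence vector of $S$. The *surplus* of $S$ at $y$ in a game $(N,v)$ is
$$\sigma(S,y)=y(S)-v(S).$$
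The *core* consists of the vectors with $y(N)=v(N)$ and no negative surplus. When the core is nonempty, the *nucleolus* is the unique core allocation that lexicographically maximizes the list of all surpluses, arranged in nondecreasing order.

Call a coalition $S$ *moving* if $y(S)$ is not constant on the core.

**Lemma 1:** *Let $y^*$ be a core allocation and $\theta$ a number. Suppose that every moving coalition has surplus at least $\theta$ at $y^*$, and that at every other core allocation some moving coalition has surplus below $\theta$. Then $y^*$ is the nucleolus.*

**Proof:** The surpluses below $\theta$ at $y^*$ belong to coalitions that are not moving. Any other core allocation has all of these surpluses and at least one more below $\theta$. Its ordered list is therefore lexicographically smaller. Q.E.D.

### The Model

Let $A$ be a 0-1 matrix with no zero column and with one row for each player in $N$. We identify a column $e$ with its set of players and give it a positive rational weight $c_e$. The *relaxed game* is
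$$v_{LP}(S)=\max\{cx\mid Ax\le 1_S,\ x\ge0\}.$$
The *integer game* $v_{IP}$ is defined in the same way with $x$ integer. The program is *gapless* if $v_{IP}(N)=v_{LP}(N)$.

By Theorems 2 and 5 of Gamble and Pazgal [1995], the core of $v_{LP}$ is the set of optimal solutions of
$$\text{(D)}\qquad \min\{y(N)\mid y(e)\ge c_e\ \text{ for all } e,\ y\ge 0\}.$$
For a gapless program this set is also the core of $v_{IP}$. One inclusion follows from $v_{IP}\le v_{LP}$. The other follows from $v_{IP}(e)\ge c_e$ and $v_{IP}\ge0$.

The *load* of player $i$ under $x$ is $(Ax)_i$, and $i$ is *saturated* if the load is one. If $x$ is feasible for $S$, with slack vector $s=1_S-Ax$, then
$$y(S)-cx=\sum_e x_e\,(y(e)-c_e)+\sum_i s_i\,y_i. \tag{1}$$

The two nucleoli can differ with only four players. Take the columns 12, 13, 24, 34 and 23, each of weight one. The program is gapless, and its core is $\{(1-t,t,t,1-t)\mid 1/2\le t\le 1\}$. In the integer game the least surplus of a moving coalition is $\min(1-t,\,2t-1)$, so the nucleolus has $t=2/3$. In the relaxed game the coalition 123 is worth $3/2$ and has surplus $t-1/2$, and the nucleolus has $t=3/4$.

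A *triple program* is a program in which

- the players are divided into three sides, and each column has exactly one player from each side;
- all weights equal one;
- each player is in at most three columns.

Its columns will be called *triples*. These are unweighted instances of the three-dimensional assignment problem in Section 5 of Gamble and Pazgal [1995].

## 3. The Core of Three-Sided Games

In this section we construct the triple programs used in the rest of the paper. We often refer to the dual variable $y_i$ as the *price* of player $i$.

### Fixing a Price

We first need a way to hold a price at a given constant using only unit weights. The device is in the spirit of Chung et al. [1988], who realize prescribed rationals through fractional covers of hypergraphs of rank three. A number is *dyadic* if it is an integer divided by a power of two.

A *pin of price $\pi$ and type $\iota\in\{0,1\}$* is a triple program with a distinguished player, its *terminal*, who is in at most two triples. It comes with prices $y\ge0$ that give the terminal $\pi$, and with vectors $x^\rho\ge0$ for $0\le\rho\le1$. We require the following.

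1. The vector $y$ sums to one on every triple. It is the only such vector that vanishes on the players of price zero.
2. When an outside load $\rho$ is added at the terminal, $x^\rho$ gives every player load at most one and saturates every player of positive price.
3. The vector $x^\iota$ is integer.
4. If $0<\rho<1$, then $x^\rho$ is positive on every triple, and no player of price zero is saturated.

**Lemma 2:** *For every dyadic $\pi\in[0,1)$, pins of price $\pi$ and of both types can be constructed in time polynomial in the binary length of $\pi$.*

**Proof:** A single player with no triples is a pin of price zero and of both types. Given a pin with terminal $u$ and price $\pi$, we form a pin with a new terminal $u'$ in one of three ways. Below, $a$ and $b$ are new players, and each $\circ$ is a different new player of price zero.

(i) Suppose the type is 1 and $\pi>0$. Add the triple $\{u',u,\circ\}$ with value $1-\rho$. The new pin has price $1-\pi$ and type 0.

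(ii) Suppose the type is 1. Add $\{u',a,\circ\}$ and $\{u',b,\circ\}$ with value $(1-\rho)/2$, and $\{a,b,u\}$ with value $(1+\rho)/2$. Put $y_a=y_b=(1-\pi)/2$. The new pin has price $(1+\pi)/2$ and type 1.

(iii) Suppose the type is 0 and $\pi>0$. Add $\{u',a,u\}$ and $\{u',b,\circ\}$ with value $(1-\rho)/2$, and $\{a,b,\circ\}$ with value $(1+\rho)/2$. Put $y_a=(1-\pi)/2$ and $y_b=(1+\pi)/2$. The new pin has price $(1-\pi)/2$ and type 1.

In each case the old pin takes the value of the new triple containing $u$ as its outside load. Properties 2, 3 and 4 follow from the listed values. Property 1 holds because the new triples determine the new prices. In (ii) and (iii), for example, they fix the three pairwise sums of $y_{u'},y_a,y_b$.

In (i), put $u'$ on a different side from $u$. In (ii) and (iii), put $u',a,b$ on different sides, with $u$ sharing the side of $u'$ in (ii) and of $b$ in (iii). Each $\circ$ goes on the side missing from its triple.

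Operation (i) reduces type 0 to type 1. A price $\pi'>0$ of type 1 is obtained by (ii) from $2\pi'-1$ if $\pi'\ge1/2$, and by (iii) from $1-2\pi'$ otherwise. Either step halves the denominator. Q.E.D.

### The Data

Let
$$P=\{z\in\mathbb R^d\mid \ell_k(z)=a_k\cdot z+b_k\ge0,\ k=1,\dots,m\}$$
be a full-dimensional polytope, with $d\ge1$. We assume that the $a_k$ are nonzero integer vectors, that the $b_k$ are rational, and that each $\ell_k$ vanishes somewhere on $P$. For $g\in\mathbb R^d$ put
$$h_g(z)=g\cdot z-\min_{z'\in P}g\cdot z',\qquad \operatorname{wd}(g)=\max_{z\in P}h_g(z).$$
In particular $\ell_k=h_{a_k}$.

The remaining data are an integer matrix $C$ with $n$ columns, vectors $g_1,\dots,g_n\in\mathbb Z^d$, a rational $\mu>0$, and a number $\varepsilon\le1/4$ that is a power of $1/2$. Define
$$\mathcal G=\Big\{\sum_j\beta_jg_j\ \Big|\ \beta\in\{0,1\}^n,\ C\beta\le0\Big\}\setminus\{0\}.$$
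The construction never computes $\mathcal G$. Its aim is a game with core $P$ whose smallest moving surpluses are proportional to the $\ell_k$ before relaxation, and to the $h_g$ with $g\in\mathcal G$ after it.

### The Construction

**Step 1: linear forms.** We break linear equations into single additions, as in the universality theorems of De Loera and Onn [2004] and Průša and Werner [2019].

Introduce *primary unknowns* $\alpha_j,\alpha'_j$ for $j\le n$, then $u_k,u'_k$ for $k\le m$, and $w_i,w'_i$ for each row $i$ of $C$. The *switch forms* and *facet forms* are, respectively,
$$B_j=\alpha_j+\alpha_j-\alpha'_j,\qquad U_k=u_k-u'_k.$$
Let $K\ge1$ bound the sum of the absolute values in each row of $C$. For a number $\delta$ chosen below, put
$$F_i=\sum_jC_{ij}B_j+4Kw_i-w'_i,\qquad G_t=\delta\sum_jg_{jt}B_j+\sum_ka_{kt}U_k\quad(t=1,\dots,d).$$
Each of these has coefficients of both signs. For $G_t$ this holds because $P$ is bounded, so that some $a_{kt}\ne0$.

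We *expand* such a form $F$ as follows. Take an integer $T$ for which the absolute values of the coefficients of $2^{-T}F$ sum to at most $1/2$. Split $2^{-T}F$ into its positive and negative parts $F^+-F^-$. By binary expansion, each part is a sum of terms $2^{-l}\xi$ with $l\ge1$ and $\xi$ primary.

- Represent each term by $l$ successive halvings. A halving of $\xi$ introduces a new unknown $\xi'$ and the *defining form* $\xi'+\xi'-\xi$.
- Add up the terms of each part one at a time. An addition of $\xi'$ and $\xi''$ introduces a new unknown $\xi$ and the defining form $\xi'+\xi''-\xi$.
- If $\xi^+$ and $\xi^-$ now represent $F^+$ and $F^-$, add the *test form* $\xi^--\xi^+$.

Modulo the defining forms, the test form equals $-2^{-T}F$.

Expand the $F_i$ first. Each $F_i$ is a linear combination of the forms in its own expansion. Let $\Gamma\ge0$ bound the sum of the absolute values of the multipliers in each such combination. Put
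$$\eta=\frac1{30(\Gamma+K)},\qquad H=1+\sum_j\operatorname{wd}(g_j),$$
and choose $\delta$, a power of $1/2$, with $\delta H/\mu\le\eta$.

Then expand all the $G_t$ with a common $T$. Choose it large enough that, in addition,
$$2^T\operatorname{wd}((1,0,\dots,0))\ge(4/\varepsilon)\max_k\operatorname{wd}(a_k).\tag{2}$$

Let $L_r$, $r\in R$, be the list of all switch, facet, defining and test forms. Each is a sum of one or two unknowns minus another unknown, which we call its *head*. The list has three properties.

**(A)** The unknown $\alpha_j$ appears with a plus sign only in $B_j$.

**(B)** Give the primary unknowns values in $[0,1/2]$, and give the others the values that make the defining forms vanish. Then the others lie in $[0,1/4]$. They are positive if all primary values are positive.

**(C)** There are vectors $\lambda_r\in\mathbb Q^d$ such that the linear dependencies among the $L_r$ are exactly
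$$\sum_r(\lambda_r\cdot z)L_r\equiv0,\qquad z\in\mathbb R^d.$$
Here $\lambda_r=\delta g_j$ for $B_j$ and $\lambda_r=a_k$ for $U_k$. For the test form of $G_t$, the vector $\lambda_r$ is $2^T$ times the $t$-th unit vector.

Properties (A) and (B) are immediate from the expansion. For (C), the defining forms are triangular in the new unknowns. So each dependency modulo these forms extends to exactly one dependency of the whole list. Modulo the defining forms, the other forms are the $B_j$, the $U_k$, nonzero multiples of the $F_i$, and the $-2^{-T}G_t$. The first three groups are linearly independent, and each $G_t$ is the stated combination of the first two. This gives (C).

**Step 2: players and triples.** Create an *equation player* $r$ for each form $L_r$. The players of the facet forms are called *facet players*. Create a *cap player* for every unknown except the $\alpha_j$.

List the signed *occurrences* of each unknown $\xi$. There is one for each appearance in a form, so that $\xi+\xi$ counts twice, and it belongs to the player of that form. If $\xi$ has a cap, there are three further positive occurrences, which belong to the cap.

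If $\xi$ has $M$ occurrences, give it a *chain* of triples $e_0,\dots,e_{4M+4}$. The triple $e_i$ consists of new players $o_i,o_{i+1}$ and a third player. We call $o_0$ and $o_{4M+5}$ the *ends* of the chain and the other $o_i$ its *links*.

Place the $l$-th occurrence at $e_{4l}$ if it is negative and at $e_{4l+1}$ if it is positive. The third player of that triple is the player to whom the occurrence belongs.

The other triples of the chain are *fillers*. A filler shares a link with at most one occurrence triple. The third player of a filler $e_i$ is the terminal of a pin of its own. The pin has type 1 if $i$ is even and type 0 if $i$ is odd, and its price is chosen in Step 3.

Put the $o_i$ alternately on the first two sides and the third players on the third side, permuting the sides of each pin to agree. The result is a triple program.

**Step 3: prices.** We give each player $i$ a *slope* $\lambda_i\in\mathbb Q^d$. Equation players have the slopes in (C). Caps, pin players and ends have slope zero. Starting from $o_0$, choose the slopes of the links so that the slopes in each triple sum to zero. This is consistent at the far end. Indeed, the alternating sum of the slopes of the third players is, up to sign, the coefficient of $\xi$ in $\sum_r\lambda_rL_r$, which is zero.

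For a chain triple $e$, the sum $D_e=\sum_{i\in e}h_{\lambda_i}(z)$ does not depend on $z$. It is at least $\operatorname{wd}(\lambda_i)$ for each $i\in e$. For a filler, equality holds for both of its players $o_i$.

Let $D=\max_eD_e$. Choose a rational $\tau$ such that all the numbers $\tau D_e$ are dyadic and
$$1-2\varepsilon\le\tau D\le1-\varepsilon.$$
A suitable dyadic multiple of a common denominator of the $D_e$ will do. For players outside the pins define
$$y_i(z)=\kappa_i+\tau h_{\lambda_i}(z),\qquad z\in\mathbb R^d,$$
with the following constants:

- $\kappa_i=0$ for facet players, caps and ends.
- $\kappa_i=\varepsilon/4$ for the other equation players, and for links that are in no occurrence triple.
- The two links of an occurrence triple get equal constants, chosen so that the prices in the triple sum to one. These constants are at least $(\varepsilon-\varepsilon/4)/2\ge\varepsilon/4$.

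In a filler $e$, the prices of the two players $o_i$ have a positive dyadic sum that does not depend on $z$. If $e$ meets no occurrence triple, this sum is at most $1-\varepsilon/2$. If $e$ meets the occurrence triple $e'$, then $D_e\le D_{e'}$, and the sum is at most
$$\tau D_{e'}+(1-\tau D_{e'})/2+\varepsilon/4\le1-\varepsilon/4.$$
So Lemma 2 supplies a pin whose price brings the total of the filler to one. Pin players keep their pin prices for all $z$.

This completes the construction. All parameters can be chosen with polynomial binary length, and the construction takes polynomial time.

The prices $y(z)$ sum to one on every triple. Facet player $k$ has price $\tau\ell_k(z)$, so $y(z)\ge0$ exactly when $z\in P$. Since $D$ is at least the left side of (2), we have $\tau\ell_k\le\varepsilon/4$ on $P$. Hence
$$y_i(z)\ge\tau\min_k\ell_k(z)\quad\text{for all } z\in P \text{ and all links and equation players } i.\tag{3}$$

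**Theorem 3:** *The triple program just constructed is gapless, and $z\mapsto y(z)$ is an affine bijection from $P$ onto its core. If $d=1$, the payoff of some player ranges over an interval of length at least $1-2\varepsilon$ on the core.*

**Proof:** Given values in $[0,1]$ for all unknowns, define $x(\xi)$ as follows. In the chain of $\xi$, odd triples have value $\xi$ and even triples have value $1-\xi$. Each pin uses $x^\rho$, where $\rho$ is the value of its filler. Then links and pin players of positive price are saturated. The ends of the chain have load $1-\xi$, its cap has load $3\xi$, and equation player $r$ has load $1+L_r(\xi)$.

The vector $x(0)$ is integer and feasible, and it has slack only at players whose price is identically zero. By (1), its value equals $\sum_i y_i(z)$. Thus the program is gapless, and $y(z)$ is optimal in (D) for every $z\in P$.

Next take $\alpha_j=1/8$, $\alpha'_j=u_k=u'_k=w'_i=1/4$ and $w_i=1/(16K)$, and extend these values by (B). All the forms vanish, so $x(\xi)$ is again feasible and optimal. It is positive on every triple. It leaves the caps, the ends and the pin players of price zero unsaturated.

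By complementary slackness, any core allocation $y$ sums to one on every triple and vanishes on those unsaturated players. By property 1 of pins, it has the prescribed prices on all pins.

Consider $y-y(0)$. Its alternating sums along the chains show that its values at the equation players form a linear dependency among the $L_r$. By (C), $y$ agrees with some $y(z)$ on the equation players. The triples of the chains then force agreement on the links. Since $y\ge0$, we have $z\in P$. The map is injective because the slopes span $\mathbb R^d$.

If $d=1$, the three slopes in a chain triple $e$ are numbers with sum zero. Then $D_e$ equals the largest of their widths. So some player's payoff ranges over an interval of length $\tau D$. Q.E.D.

## 4. The Two Nucleoli

We now locate the nucleoli of these games. Write $\lambda(S)$ for the sum of the slopes in $S$. In either game, the surplus of $S$ at $y(z)$ is an affine function of $z$ with gradient $\tau\lambda(S)$. In particular, $S$ is moving exactly when $\lambda(S)\ne0$.

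**Theorem 4:** *For the program of Section 3 the following hold.*

*(a) If $\min_k\ell_k$ has a unique maximizer $p$ on $P$, then $y(p)$ is the nucleolus of $v_{IP}$.*

*(b) Suppose that $\mathcal G\neq\emptyset$, that $f=\min_{g\in\mathcal G}h_g$ has a unique maximizer $q$ on $P$, and that $\ell_k(q)\ge\mu$ for all $k$. Then $y(q)$ is the nucleolus of $v_{LP}$.*

**Proof:** (a) By (1), the surplus of $S$ in the integer game is the total price of the members left uncovered by an optimal solution. If $S$ is moving, one of them has nonzero slope, and so is a link or an equation player. By (3), the surplus at $y(p)$ is at least $\theta=\tau\min_k\ell_k(p)$. At any other point of $P$, some facet player alone is a moving coalition with surplus below $\theta$. Lemma 1 applies.

(b) We apply Lemma 1 with $\theta=\tau\delta f(q)$. It suffices to prove two claims.

*Claim 1. For every $g\in\mathcal G$ there is a moving coalition whose surplus at $y(z)$ is at most $\tau\delta h_g(z)$ for all $z\in P$.*

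Write $g=\sum_j\beta_jg_j$ with $\beta\in\{0,1\}^n$ and $C\beta\le0$. By linear programming duality, $h_g=\sum_k\chi_k\ell_k$ for some $\chi\ge0$. Evaluating at $q$ gives $\chi_k\le H/\mu$, so $\delta\chi_k\le\eta$. Set
$$\alpha_j=\beta_j/2,\qquad u'_k=\delta\chi_k,\qquad w_i=-(C\beta)_i/(4K),\qquad \alpha'_j=u_k=w'_i=0,$$
and extend by (B). Every unknown with a cap is then at most $1/4$. Moreover $B_j=\beta_j$ and $U_k=-\delta\chi_k$. It follows that $F_i=G_t=0$, so all defining and test forms vanish.

The only overloaded players in $x(\xi)$ are the players of the forms $B_j$ with $\beta_j=1$, who have load two. For each such $j$, consider the triple that carries the occurrence of $\alpha'_j$ in $B_j$. It has value one, and its two neighbors in the chain have value zero. Change its value to zero and delete its two links.

Let $S$ be the set of remaining players. The new vector $x$ is feasible for $S$. Its slack is $\delta\chi_k$ at facet player $k$, and all other slack is at players whose price is identically zero. By (1),
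$$\sum_{i\in S}y_i(z)-\sum_ex_e=\sum_k\delta\chi_k\,\tau\ell_k(z)=\tau\delta h_g(z).$$
The left side bounds the surplus from above, and its gradient is nonzero. This proves Claim 1.

*Claim 2. Every moving coalition has surplus at least $\theta$ at $y(q)$.*

Suppose that $S$ is moving and has surplus below $\theta$ at $y(q)$. Note that $\theta\le\tau\delta H$. Let $x$ be optimal for $S$. By (1) and (3), the total slack of the links and equation players is at most $\delta H/\mu\le\eta\le 1/30$. We will recover a vector $\beta$ from $S$.

Call a chain *intact* if all its links belong to $S$, and *broken* otherwise. At a link in $S$, the values of the two triples sum to one minus the slack of the link. At a link outside $S$, both values are zero.

If the chain of $\xi$ is intact, give $\xi$ the value of its triple $e_1$. Every odd triple of the chain is then within $\eta$ of $\xi$, and every even triple is within $\eta$ of $1-\xi$.

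If the chain is broken, put $\xi=0$. By walking from any triple to the nearest missing link, we see that its value is at most $\eta$ or at least $1-\eta$. Call a triple of a broken chain *heavy* in the second case.

Heavy triples are pairwise disjoint and contained in $S$. Remove their players from $S$ to obtain $S'$. Then $\lambda(S')=\lambda(S)$. The set $S'$ contains every link of every intact chain. It contains no link of a broken chain, because such a link, if it is in $S$, has load at least $1-\eta>2\eta$ and so lies in a heavy triple.

For an equation player $r$, let $X_r$ be the load that comes from intact chains. If $r\notin S$, then $X_r=0$. If $r$ is in a heavy triple, then $X_r\le\eta$. If $r\in S'$, then $1-4\eta\le X_r\le1$. In all cases
$$|1_{S'}(r)-X_r|\le4\eta.$$
Let $I_r=1$ if the head of $L_r$ has an intact chain, and $I_r=0$ otherwise. By our choice of values for the unknowns, $|X_r-I_r-L_r(\xi)|\le3\eta$. So the integer $n_r=1_{S'}(r)-I_r$ satisfies
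$$|n_r-L_r(\xi)|\le7\eta.\tag{4}$$

The even triples of the intact chains cover each link of these chains once and each equation player $r$ exactly $I_r$ times. Their other players have slope zero, and each triple has total slope zero. Subtracting these triples from $S'$ gives the exact identity
$$\lambda(S)=\sum_rn_r\lambda_r.\tag{5}$$

No load exceeds one. So every unknown with a cap is at most $1/3+\eta$, and the player of $B_j$ forces $\alpha_j\le1/2+\eta$. By (A), every form other than a switch form takes a value in $[-1/2-\eta,\ 2/3+2\eta]$. For these forms, (4) gives $|n_r|<1$, and hence $n_r=0$.

Write $\beta_j$ for the integer $n_r$ of the form $B_j$. It is at most one by definition, and at least $-1/3-8\eta$ by (4). Thus $\beta\in\{0,1\}^n$, and (5) becomes
$$\lambda(S)=\delta g,\qquad g=\sum_j\beta_jg_j.$$

By (4), every form in the expansion of $F_i$ has absolute value at most $7\eta$. Hence $|F_i(\xi)|\le7\Gamma\eta$, and
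$$(C\beta)_i\le F_i(\xi)-4Kw_i+w'_i+7K\eta\le\tfrac13+\eta+7(\Gamma+K)\eta<1.$$
Since $C\beta$ is an integer vector, $C\beta\le0$. Since $S$ is moving, $g\neq0$. Therefore $g\in\mathcal G$.

The surplus of $S$ at $y(z)$ is an affine function with gradient $\tau\delta g$, and it is nonnegative on $P$. It is therefore at least $\tau\delta h_g(z)$. At $q$ this is at least $\theta$, a contradiction. Q.E.D.

We can now answer the question of the introduction.

**Theorem 5:** *Let $P\subset\mathbb R^d$, $d\ge1$, be a full-dimensional polytope given by rational inequalities. Let $p,q_0,q_1$ be rational interior points of $P$, and let $\Phi$ be a formula in conjunctive normal form. In polynomial time one can construct a gapless triple program and an affine bijection $y$ from $P$ onto its core such that*

- *the nucleolus of $v_{IP}$ is $y(p)$;*
- *the nucleolus of $v_{LP}$ is $y(q_1)$ if $\Phi$ is satisfiable, and $y(q_0)$ otherwise.*

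Taking $q_0=q_1$ places the two nucleoli at any prescribed pair of rational interior points.

**Proof:** Discard redundant inequalities. Scale the others so that the $a_k$ are integer and the numbers $\ell_k(p)$ are all equal. Since $P$ is bounded, every nonzero direction decreases some $\ell_k$. So $p$ is the unique maximizer of $\min_k\ell_k$.

For $s=0,1$, choose positive integers $\gamma^s_k$ such that $\gamma^s_k\ell_k(q_s)$ does not depend on $k$. Scale the $\gamma^0_k$ so that $\gamma^0_k\ge\gamma^1_k$ for all $k$. As before, $q_s$ is the unique maximizer of $\min_k\gamma^s_k\ell_k$.

The coordinates of $\beta$ are the following. For each $k$ and $s$ there is a selector $\beta^s_k$, with vector $\gamma^s_ka_k$. There are also coordinates $\beta_*$ and $\beta_X$, one for each variable $X$ of $\Phi$, with vector zero. The system $C\beta\le0$ consists of $\sum_{k,s}\beta^s_k\le\beta_*$ and, for each clause $Q$,
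$$\sum_k\beta^1_k\le\sum_{X\in Q}\beta_X+\sum_{\neg X\in Q}(\beta_*-\beta_X).$$

At most one selector can equal one. Any $\beta^0_k$ can do so, while $\beta^1_k$ can do so exactly when $\Phi$ is satisfiable. Hence $f=\min_k\gamma^1_k\ell_k$ on $P$ if $\Phi$ is satisfiable, and $f=\min_k\gamma^0_k\ell_k$ otherwise. Apply Theorems 3 and 4 with $\mu=\min_{k,s}\ell_k(q_s)$ and any admissible $\varepsilon$. Q.E.D.

## 5. Hardness of the Relaxed Nucleolus

With unit weights, every core payoff lies in $[0,1]$. The guess $1/2$ is therefore within $1/2$ of every coordinate of the nucleolus. The next theorem shows that no polynomial algorithm guarantees a smaller constant unless P = NP.

**Theorem 6:** *Fix $0<\varepsilon'<1/2$. Suppose we are given a gapless triple program whose core is a line segment, the two endpoints of the segment, and a player $i$. Suppose we are also promised that*

- *the nucleolus of $v_{IP}$ gives $i$ a payoff within $\varepsilon'$ of $1/2$;*
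- *the nucleolus of $v_{LP}$ gives $i$ either at most $\varepsilon'$ or at least $1-\varepsilon'$.*

*Unless P = NP, no polynomial algorithm decides which of the two alternatives holds.*

**Proof:** Use the construction of Theorem 5 with $\varepsilon\le\varepsilon'/3$ and
$$P=[0,1],\qquad p=1/2,\qquad q_0=\varepsilon,\qquad q_1=1-\varepsilon.$$
Let $i$ be the player supplied by the last statement of Theorem 3. The function $y_i$ is affine, is known explicitly, and maps $[0,1]$ into $[0,1]$. It is at most $2\varepsilon$ at one endpoint and at least $1-2\varepsilon$ at the other.

Hence $|y_i(p)-1/2|\le\varepsilon$. One of $y_i(q_0)$ and $y_i(q_1)$ is at most $3\varepsilon$, the other is at least $1-3\varepsilon$, and we know which is which. Deciding the alternative therefore decides whether $\Phi$ is satisfiable. Q.E.D.

For exact computation we can say more. The class FP$^{\rm NP}$ consists of the functions computable in polynomial time with an NP oracle. Krentel [1988] showed that finding the lexicographically largest satisfying assignment of a formula, or reporting that there is none, is complete for this class. The reductions allow polynomial processing before and after a single call. The same holds for the smallest assignment, and for formulas in conjunctive normal form.

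**Theorem 7:** *Computing one given coordinate of the nucleolus of $v_{LP}$ is FP$^{\rm NP}$-hard, even for gapless triple programs whose core is a line segment.*

**Proof:** Let $\Phi$ have variables $X_1,\dots,X_J$, and identify an assignment with the number $\sum_j2^{j-1}X_j$. Take $P=[0,1]$, with $\ell_1=z$ and $\ell_2=1-z$.

Use coordinates $\beta_*,\beta^-,\beta^0,\beta^1$ with the one-dimensional vectors $0,\,-1,\,2^J+1,\,1$, and coordinates $\beta_{X_j}$ with vectors $2^{j-1}$. Impose
$$\beta^-+\beta^0+\beta^1\le\beta_*,\qquad \beta_X\le\beta^1,\qquad \beta^1\le\sum_{X\in Q}\beta_X+\sum_{\neg X\in Q}(\beta^1-\beta_X)$$
for all variables $X$ and clauses $Q$. Then $\mathcal G$ consists of $-1$, of $2^J+1$, and of each satisfying assignment increased by one.

Let $\gamma$ be the least positive member of $\mathcal G$. Then $f(z)=\min(1-z,\gamma z)$, whose unique maximizer is $q=1/(1+\gamma)$. Theorem 4 applies with $\mu=1/(2^J+2)$. The first facet player receives $\tau q$. This payoff determines $\gamma$, and $\gamma$ gives the smallest satisfying assignment or shows that none exists. Q.E.D.

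**Remarks:**

1. In all these games every triple has surplus zero throughout the core. So the integer and relaxed games also share their least core, which equals the core.

2. The surpluses that decide the nucleolus here can be very small. Theorem 6 concerns the distance from the exact nucleolus. It makes no claim about finding allocations whose surpluses are nearly optimal in an additive sense.

## 6. Polynomially Solvable Games

Our algorithms use a standard form of the scheme of Maschler, Peleg and Shapley [1979]. Versions of the next lemma appear in Könemann and Toth [2020], Baïou, Oriolo and Stauffer [2022] and Lu, Xiao and Fang [2026]. We include the argument for completeness.

**Lemma 8:** *Let $v$ be $v_{LP}$, or $v_{IP}$ for a gapless program. Suppose that for any rational core allocation $y$ and any nonzero $\psi\in\mathbb Q^N$, we can find in polynomial time a coalition $S$ attaining*
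$$\min\{\sigma(S,y)\mid\psi(S)\ne0\},\tag{6}$$
*together with $v(S)$. Then the nucleolus can be computed in polynomial time.*

**Proof:** Let $\nu$ be the nucleolus. It is the only solution of $y(N)=v(N)$ together with the equations $\sigma(S,y)=\sigma(S',y)$ that hold at $\nu$. Otherwise a small move in one of two opposite directions would improve the ordered list. So $\nu$ has polynomial binary length.

We maintain coalitions $S_1=N,S_2,\dots,S_k$ whose incidence vectors are independent and whose totals $\nu(S_j)$ are known. While $k<|N|$, maximize $\theta$ over core allocations $y$ subject to $y(S_j)=\nu(S_j)$ for all $j$ and
$$\sigma(S,y)\ge\theta\quad\text{whenever }1_S\notin\operatorname{span}(1_{S_1},\dots,1_{S_k}).\tag{7}$$

To separate, first test the explicit constraints, using (D) for the core. Then solve (6) for each $\psi$ in a basis of the orthogonal complement of the span. The ellipsoid method now gives the optimal value $\theta^*$ and an optimal dual solution in polynomial time (Grötschel, Lovász and Schrijver [1988]).

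All feasible $y$ agree with $\nu$ on the coalitions in the span. By the definition of the nucleolus, $(\nu,\theta^*)$ is therefore optimal. The multipliers of the constraints (7) sum to one. Any $S$ with a positive multiplier satisfies $\nu(S)=v(S)+\theta^*$, and we take it as $S_{k+1}$. When $k=|N|$, the known totals determine $\nu$. Q.E.D.

To study (6), call the columns and the single players *elements*. A column $e$ has *cost* $y(e)-c_e$, and a player $i$ has cost $y_i$. All costs are nonnegative. An element $\omega$ is *marked* if $\psi(\omega)\ne0$.

A feasible solution for $S$, together with its slack vector, assigns a value $\zeta_\omega$ to every element. By (1), the surplus of $S$ is the least cost of such a vector $\zeta$. Moreover $\psi(S)=\sum_\omega\zeta_\omega\psi(\omega)$. In particular, each marked element is itself a candidate in (6), with surplus at most its cost.

The first consequence is known. It also follows from the theorem of Huberman [1980] on essential coalitions.

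**Proposition 9:** *For gapless programs, the nucleolus of $v_{IP}$ can be computed in polynomial time.*

**Proof:** If $\zeta$ is integer and $\psi(S)\ne0$, some marked element has value one. So a cheapest marked element solves (6), and its surplus equals its cost. Q.E.D.

**Theorem 10:** *Fix positive integers $r$ and $k$. Consider the programs whose 0-1 matrix has at most $r$ ones in each row and at most $k$ ones in each column, with rational weights.*

*(a) If $r\le2$ or $k\le2$, the nucleolus of $v_{LP}$ can be computed in polynomial time. In this case the other bound may be dropped.*

*(b) If $r\ge3$ and $k\ge3$, computing the nucleolus of $v_{LP}$ is FP$^{\rm NP}$-complete.*

**Proof:** (b) Hardness is Theorem 7. Since $v_{LP}$ is computable in polynomial time, (6) can be solved by binary search with an NP oracle. The algorithm of Lemma 8 then gives membership.

(a) In both cases every vertex of $\{x\ge0\mid Ax\le1_S\}$ has coordinates in $\{0,\frac12,1\}$. This is the half-integrality of the fractional matching polytope (Balinski [1965]) and of the fractional stable set polytope (Nemhauser and Trotter [1974]).

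Let $S$ solve (6), and let $\zeta$ be a half-integer optimal vector for $S$. The total value of the marked elements is positive. If it is at least one, a cheapest marked element also solves (6). Otherwise exactly one marked element $\omega$ has positive value, and that value is $1/2$.

Call a set $W$ of elements a *double cover* if every player lies in zero or two of its members. The elements of value $1/2$ in $\zeta$ form a double cover. Its only marked element is $\omega$, and its cost is at most $2\sigma(S,y)$.

Conversely, let $W$ be any double cover whose only marked element is $\omega$, and let $S_W$ be its union. Giving each member of $W$ the value $1/2$ shows that $\psi(S_W)=\psi(\omega)/2\ne0$. It also shows that the surplus of $S_W$ is at most half the cost of $W$.

It therefore suffices to find, for each marked $\omega$, a cheapest double cover that contains $\omega$ and no other marked element, if there is one. The best of the resulting coalitions and the marked elements solves (6).

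*At most two ones per column.* Form a multigraph on the players and one extra node $*$. An element with two players is an edge between them. An element with one player is an edge from that player to $*$. Every cycle is a double cover. Every double cover has all degrees even, and so splits into cycles. Thus we need a cheapest cycle through $\omega$ after the other marked edges are deleted. This is a shortest path problem.

*At most two ones per row.* A player in no column lies in no double cover and can be ignored. Form a multigraph on the columns and one extra node $*$. A player in two columns is an edge between them, and a player in one column is an edge from that column to $*$. Each column, regarded as an element, is a further edge from its own node to $*$.

Let $U$ be the set of columns in a double cover $W$. A single player belongs to $W$ exactly when that player lies in exactly one column of $U$. So the double covers are precisely the cuts of the multigraph. We need a cheapest cut that separates the ends of $\omega$ after the other marked edges are contracted. This is a minimum cut problem.

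In both cases (6) is solved in polynomial time, and Lemma 8 completes the proof. Q.E.D.

The case of two ones per column is the result of Chen, Lu and Zhang [2012]. It is included here because one argument covers both cases.

## References

Baïou, M., G. Oriolo and G. Stauffer (2022): "On the Nucleolus of a Class of Linear Production Games," arXiv:2211.04105.

Balinski, M.L. (1965): "Integer Programming: Methods, Uses, Computation," *Management Science*, **12**, 253-313.

Biró, P., W. Kern, D. Paulusma and P. Wojuteczky (2018): "The Stable Fixtures Problem with Payments," *Games and Economic Behavior*, **108**, 245-268.

Chen, N., P. Lu and H. Zhang (2012): "Computing the Nucleolus of Matching, Cover and Clique Games," *Proceedings of the AAAI Conference on Artificial Intelligence*, **26**.

Chung, F.R.K., Z. Füredi, M.R. Garey and R.L. Graham (1988): "On the Fractional Covering Number of Hypergraphs," *SIAM Journal on Discrete Mathematics*, **1**, 45-49.

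De Loera, J. and S. Onn (2004): "All Rational Polytopes Are Transportation Polytopes and All Polytopal Integer Sets Are Contingency Tables," in *Integer Programming and Combinatorial Optimization*, Springer.

Deng, X., Q. Fang and X. Sun (2009): "Finding Nucleolus of Flow Game," *Journal of Combinatorial Optimization*, **18**, 64-86.

Deng, X., T. Ibaraki and H. Nagamochi (1999): "Algorithmic Aspects of the Core of Combinatorial Optimization Games," *Mathematics of Operations Research*, **24**, 751-766.

Deng, X. and C.H. Papadimitriou (1994): "On the Complexity of Cooperative Solution Concepts," *Mathematics of Operations Research*, **19**, 257-266.

Faigle, U., W. Kern, S.P. Fekete and W. Hochstättler (1997): "On the Complexity of Testing Membership in the Core of Min-Cost Spanning Tree Games," *International Journal of Game Theory*, **26**, 361-366.

Faigle, U., W. Kern and J. Kuipers (1998): "Computing the Nucleolus of Min-Cost Spanning Tree Games is NP-Hard," *International Journal of Game Theory*, **27**, 443-450.

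Fang, Q., S. Zhu, M. Cai and X. Deng (2002): "On Computational Complexity of Membership Test in Flow Games and Linear Production Games," *International Journal of Game Theory*, **31**, 39-45.

Gamble, A.B. and A.I. Pazgal (1995): "A Linear Programming Framework for Network Games," Discussion Paper No. 1119, Northwestern University.

Greco, G., E. Malizia, L. Palopoli and F. Scarcello (2015): "The Complexity of the Nucleolus in Compact Games," *ACM Transactions on Computation Theory*, **7**.

Grötschel, M., L. Lovász and A. Schrijver (1988): *Geometric Algorithms and Combinatorial Optimization*, Springer.

Huberman, G. (1980): "The Nucleolus and the Essential Coalitions," in *Analysis and Optimization of Systems*, Springer, 416-422.

Könemann, J. and J. Toth (2020): "A General Framework for Computing the Nucleolus via Dynamic Programming," arXiv:2005.10853.

Könemann, J., J. Toth and F. Zhou (2021): "On the Complexity of Nucleolus Computation for Bipartite b-Matching Games," arXiv:2105.07161.

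Krentel, M.W. (1988): "The Complexity of Optimization Problems," *Journal of Computer and System Sciences*, **36**, 490-509.

Lu, T., H. Xiao and Q. Fang (2026): "Flow Games with Public Arcs: The Least Core and the Nucleolus," arXiv:2606.23288.

Maschler, M., B. Peleg and L.S. Shapley (1979): "Geometric Properties of the Kernel, Nucleolus, and Related Solution Concepts," *Mathematics of Operations Research*, **4**, 303-338.

Nemhauser, G.L. and L.E. Trotter (1974): "Properties of Vertex Packing and Independence System Polyhedra," *Mathematical Programming*, **6**, 48-61.

Núñez, M. (2004): "A Note on the Nucleolus and the Kernel of the Assignment Game," *International Journal of Game Theory*, **33**, 55-65.

Průša, D. and T. Werner (2019): "Solving LP Relaxations of Some NP-Hard Problems Is As Hard As Solving Any Linear Program," *SIAM Journal on Optimization*, **29**, 1745-1771.

Schmeidler, D. (1969): "The Nucleolus of a Characteristic Function Game," *SIAM Journal on Applied Mathematics*, **17**, 1163-1170.

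Shapley, L.S. and M. Shubik (1972): "The Assignment Game I: The Core," *International Journal of Game Theory*, **1**, 111-130.

Solymosi, T. and T.E.S. Raghavan (1994): "An Algorithm for Finding the Nucleolus of Assignment Games," *International Journal of Game Theory*, **23**, 119-143.
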